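# Limits of Multi-sample Diversity Estimation for Bounded Low-rank Composition Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity indices of microbial communities can be estimated by plugging in a low-rank estimate of the composition matrix. We study how far the resulting error bounds can be improved. The model has $n$ samples, $p$ taxa and $m$ expected reads per sample, and the composition matrix has rank at most $r$ and entries of order $1/p$. The loss is squared error averaged over samples.

For Simpson's index, multiplied by $p$, the minimax risk is $1\wedge\{1/m+r/m^2+(p/m^2)(1\wedge r^2/n)\}$ up to logarithmic factors. This can be as small as the square of the plug-in rate. Polynomials of logarithmic degree in the counts are limited to a rate that can be polynomially slower, and a spectral estimator attains that rate up to logarithmic factors.

For Shannon's index, suppose that $n\le p$, $nm\ge rp$ and $rp^\eta\le m\le p^{1-\eta}$ for a fixed $\eta>0$. The minimax risk is then $\Theta(1/m)+\{rp/(nm)\}\exp\{-\Theta(\sqrt{\log p})\}$.

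*Some key words:* Diversity index; Low-degree polynomial; Microbiome; Minimax lower bound; Poisson-multinomial distribution.

## 1. Introduction

Microbiome studies often summarize each sample by a diversity index and relate that index to diet, treatment or disease. The index is a nonlinear function of an unobserved composition and must be estimated from sequencing reads. When the reads are few relative to the number of taxa, one sample may say little about its own diversity.

Cao, Zhang & Li (2020) proposed sharing information through a low-rank model. They considered $n\times p$ composition matrices of rank at most $r$ with entries of order $1/p$, observed through $N$ reads in total. Their nuclear norm penalized estimator recovers the matrix at the rate
$$r(n+p)/N \tag{1}$$
up to a logarithm, and they showed that this is nearly minimax. Their Corollary 1 transfers (1), up to logarithms, to the plug-in estimates of Shannon's index and of $p$ times Simpson's index. They gave no lower bound for the indices.

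This paper determines how much can be gained over that corollary in the same bounded, exactly low-rank class. The answer depends on the index and on the kind of estimator allowed. For example, take $n=p$, rank $p^{1/4}$ and $p^{1/2}$ reads per sample. Up to logarithmic factors, the risks are as follows.

| | Simpson | Shannon |
|---|---|---|
| Plug-in upper bound (1) | $p^{-1/4}$ | $p^{-1/4}$ |
| Lower bound for polynomials of logarithmic degree | $p^{-1/4}$ | $p^{-1/4}$ |
| Minimax risk | $p^{-1/2}$ | $p^{-1/4}\exp\{-\Theta(\sqrt{\log p})\}$ |

The gap between the last two rows arises although the model assumes no sparsity. Squared error is sensitive to small groups of samples that share an unusual composition, and finding such a group resembles sparse principal component analysis (Berthet & Rigollet, 2013).

Other work on low-rank count models has sharpened and extended the estimation of the whole matrix or tensor (Jain & Orlitsky, 2020; McRae & Davenport, 2021; Tang et al., 2026). Such results cannot give a diversity rate below (1) through a Lipschitz bound, because (1) is already optimal for the matrix. For one sample, optimal entropy estimation was settled by Jiao et al. (2015) and Wu & Yang (2016). We use their ideas of moment matching and unbiased estimation of an approximating function, which go back to Lepski, Nemirovski & Spokoiny (1999).

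The closest work on matrix functionals that we know is that of Thépaut & Verzelen (2021), who estimate Schatten norms in Gaussian noise. Their detection scale also appears here. They show that low rank does not help in estimating the Frobenius norm, whereas we find that it can help for the vector of squared row norms when $r<n^{1/2}$. This elbow resembles the one for quadratic functionals of sparse vectors (Collier, Comminges & Tsybakov, 2017). Our bound for polynomials adapts the cumulant method of Schramm & Wein (2022) to Poisson counts.

## 2. The Poisson-multinomial Model and Diversity Indices

Fix $0<\alpha<1<\beta$. Let $\mathbb B(r)$ be the set of $n\times p$ matrices $X$ with rank at most $r$, unit row sums and entries in $[\alpha/p,\beta/p]$. Independently for each $i$, sample $i$ yields a $\mathrm{Pois}(m)$ number of reads drawn from the row $X_i$. Put $\theta=pX$, $\lambda=m/p$ and $N=nm$. The counts are then independent, with
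$$W_{ij}\sim\mathrm{Pois}(\lambda\theta_{ij}).$$

For $x,y\in\mathbb R^p$, write $\langle x,y\rangle=p^{-1}\sum_jx_jy_j$ and $\|x\|^2=\langle x,x\rangle$. The usual Euclidean, spectral and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Simpson's index $H_{\rm sp}(X_i)=\sum_jX_{ij}^2$ and Shannon's index $H_{\rm sh}(X_i)=-\sum_jX_{ij}\log X_{ij}$ are equivalent to
$$Q_i=pH_{\rm sp}(X_i)=\|\theta_i\|^2\in[1,\beta],\qquad F_i=\log p-H_{\rm sh}(X_i)=\frac1p\sum_j\theta_{ij}\log\theta_{ij}\in[0,\log\beta].$$
Define
$$\mathcal R_{\rm sp}=\inf_{\widehat Q}\sup_{X\in\mathbb B(r)}\frac1n\sum_{i=1}^nE(\widehat Q_i-Q_i)^2,$$
and define $\mathcal R_{\rm sh}$ in the same way for $F$. Estimators may be randomized and may depend on $r,m,\alpha,\beta$.

Throughout, $2\le r\le n\wedge p$, $m\ge1$ and $p$ exceeds a constant. This constant and the positive constants $c,C$ depend only on $\alpha,\beta$, and on $\eta$ where it appears. Set $\ell=\log(n+p)$, $\kappa=p^{1/2}/m$ and
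$$\delta_0^2=1\wedge\Big(\frac1m+\frac r{m^2}\Big),\qquad \delta_1=1\wedge\kappa,\qquad \delta_2=\delta_1\wedge\frac{r\kappa}{n^{1/2}}.$$

## 3. Estimation by Pooling Samples or Taxa

### 3.1. Quadratic estimators

Splitting the reads at random into $B$ groups gives $B$ independent count matrices of depth $m/B$. We use $B=O(\ell)$ for Simpson's index and $B=5$ for Shannon's index. In this section and in the proofs of upper bounds, $m$ denotes the depth after splitting. This costs a power of $\ell$ in the first case and a constant in the second.

We may assume $1\le m\le p$. For smaller depth the claimed upper bounds are trivial, and for larger depth the single-sample estimator below has risk $O(1/m)$.

Call $Z=W/\lambda$ a *copy*, and let $Z,Z'$ be independent copies. For an $n\times n$ matrix $A$ whose rows satisfy $\|A_i\|_2\le1$, and an orthogonal projection $\Pi$ of $\mathbb R^p$ of rank $k$, put
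$$\widehat Q_i(A)=\langle(AZ)_i,\,2Z_i'-(AZ')_i\rangle,\qquad \widehat Q_i(\Pi)=\langle\Pi Z_i,\Pi Z_i'\rangle.$$
Their means are $Q_i-b_i(A)$ and $Q_i-b_i(\Pi)$, where
$$b_i(A)=\|\theta_i-(A\theta)_i\|^2,\qquad b_i(\Pi)=\|\theta_i-\Pi\theta_i\|^2.$$
The entries of a copy are independent with variance at most $\beta/\lambda$. Expanding each factor about its mean therefore gives
$$\operatorname{var}\widehat Q_i(A)\le C\Big\{\kappa^2\|A_i\|_2^2+\frac{1+b_i(A)}m\Big\},\qquad \operatorname{var}\widehat Q_i(\Pi)\le C\Big(\frac k{m^2}+\frac{\|\Pi\theta_i\|^2}m\Big).\tag{2}$$

Let $\overline Q_i$ be the median of $C\ell$ independent replicates. By the Chebyshev and Hoeffding inequalities, it lies within two standard deviations of the mean with probability at least $1-(n+p)^{-4}$. In that case
$$\begin{aligned}|\overline Q_i(A)-Q_i|&\le C\{b_i(A)+\kappa\|A_i\|_2+m^{-1/2}\},\\ |\overline Q_i(\Pi)-Q_i|&\le b_i(\Pi)+C(k^{1/2}/m+m^{-1/2}).\end{aligned}\tag{3}$$
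The choice $\Pi=I_p$ gives the *single-sample estimator*, whose error in (3) is at most $C\kappa$. After truncation to $[1,\beta]$ its risk is $O(1/m+\delta_1^2)$.

### 3.2. Selection of the pooling weights

A spectral choice of $A$ or $\Pi$ controls the average bias.

**Proposition 1.** *Let $1\le m\le p$. If $n\le p$, let $A$ project onto the top $r$ eigenvectors of $ZZ'^\top+Z'Z^\top$. If $n>p$, let $\Pi$ project onto those of $Z^\top Z'+Z'^\top Z$. In either case,*
$$E\Big(\frac1n\sum_ib_i\Big)\le C\ell^4\Big(\frac{r\kappa}{n^{1/2}}+\frac{r\kappa^2}n\Big).$$

The bias may still be concentrated on a few samples. The next two results limit the number of samples with large bias. Both use exhaustive search, and neither needs incoherence or an eigenvalue gap.

**Proposition 2.** *Let $1\le m\le p$, let $K\le p/r$ be a positive integer, and put $x_K=\kappa(r/K)^{1/2}$. From two copies one can construct $A$ with $\max_i\|A_i\|_2^2\le1/K$ such that, with probability at least $1-(n+p)^{-3}$,*
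$$b_i(A)\le C\ell^4(x_K+x_K^2)\quad\text{for all but at most }3rK\text{ indices }i.$$

**Proposition 3.** *Let $1\le m\le p$ and let $k\le r$ be a positive integer. From $O(\ell)$ copies one can construct $\Pi$ of rank at most $r$ such that, with probability at least $1-(n+p)^{-3}$,*
$$b_i(\Pi)\le Cr/(mk^{1/2})\quad\text{for all but at most }C_0kp\text{ indices }i,$$
*where $C_0\ge3$ is a constant.*

## 4. Theoretical Properties

### 4.1. Minimax estimation of Simpson's index

The assumptions of Section 2 apply to all the results below.

**Theorem 1.** $\mathcal R_{\rm sp}\le\ell^C(\delta_0^2+\delta_2^2)$.

The next theorem shows that this rate is optimal up to logarithmic factors, for every aspect ratio, rank and depth allowed in Section 2.

**Theorem 2.** *Both $\mathcal R_{\rm sp}$ and $\mathcal R_{\rm sh}$ are at least $c\{\delta_0^2+(\delta_2\wedge\ell^{-1})^2\}$.*

*Remark 1.* If $r\ge n^{1/2}$, then $\delta_2=\delta_1$, and treating the samples separately is minimax for Simpson's index up to logarithms. For estimating the matrix itself, (1) shows that low rank remains useful until $r$ is of order $n\wedge p$.

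### 4.2. Estimation by low-degree polynomials

**Theorem 3.** *(a) Let $D\ge1$. For either $Q$ or $F$, every estimator whose coordinates are polynomials of degree at most $D$ in the counts has maximum risk over $\mathbb B(r)$ at least*
$$c(\delta_0^2+D^{-12}\delta_1\delta_2).$$
*(b) A polynomial-time spectral estimator of $Q$ has maximum risk at most $\ell^C(\delta_0^2+\delta_1\delta_2)$.*

*Remark 2.* The term $\delta_1\delta_2$ is the geometric mean of the single-sample term $\delta_1^2$ and the minimax term $\delta_2^2$. Part (a) is an unconditional statement about polynomials. Such statements are commonly taken as evidence of computational hardness (Schramm & Wein, 2022), but they do not prove it for all polynomial-time algorithms.

### 4.3. Minimax estimation of Shannon's index

**Theorem 4.** *Fix $0<\eta<1/2$. If $n\le p$, $N\ge rp$ and $rp^\eta\le m\le p^{1-\eta}$, then*
$$\frac cm+\frac{rp}N\exp(-C\sqrt{\log p})\le\mathcal R_{\rm sh}\le\frac Cm+\frac{rp}N\exp(-c\sqrt{\log p}).$$

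In this range (1) cannot be improved by any fixed power of $p$. Apart from the term $1/m$, it can be improved by more than any power of $\log p$. The following special case has $\delta_1=1$ and $\delta_2=r/m$.

**Corollary 1.** *Fix $0<\eta<1/2$, and let $n=p$ and $rp^\eta\le m\le p^{1/2}$, so that (1) has order $r/m$. Up to powers of $\log p$,*
$$\mathcal R_{\rm sp}\asymp\frac1m+\frac{r^2}{m^2},\qquad \mathcal R_{\rm sh}\asymp\frac1m+\frac rm\exp\{-\Theta(\sqrt{\log p})\}.$$
*For either index, polynomials of degree at most $D$ have maximum risk at least $cD^{-12}r/m$.*

*Remark 3.* We have not determined the powers of $\ell$, the constant in the exponent of Theorem 4, or the Shannon rate outside its stated range. Approximately low-rank matrices are not treated.

## Appendix: Proofs

Each search below depends on the data through finitely many inequalities, so its output can be chosen measurably. If a search has no solution, it returns a fixed default.

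### A.1. Proof of Theorem 1

If $\delta_0=1$ the claim is trivial, and if $\delta_2=\delta_1$ the single-sample estimator suffices. Assume $\delta_0<1$ and $\delta_2=r\kappa/n^{1/2}$.

*Step 1.* For each $s\in\{1,2,4,\ldots\}$ with $s\le n$, we construct $Q^{(s)}$ such that
$$\#\{i:|Q_i^{(s)}-Q_i|>a_s\}<s,\qquad a_s=C\ell^4(\delta_0+r\kappa s^{-1/2}).\tag{A1}$$
We select $A$ or $\Pi$ from one set of copies, compute $\overline Q$ from another, and truncate to $[1,\beta]$. There are three cases.

- If $s\le3r$, use the single-sample estimator. Its error $C\kappa$ is at most $a_s$ for every $i$.
- If $3r<s\le C_0p$, use Proposition 2 with the largest $K\le p/r$ satisfying $3rK<s$. Then $rK\asymp s$ and $\kappa\|A_i\|_2\le x_K\asymp r\kappa s^{-1/2}$. Truncation makes the term $x_K^2$ irrelevant.
- If $s>C_0p$, use Proposition 3 with the largest $k\le r$ satisfying $C_0kp<s$. Then $r/(mk^{1/2})\le C(r\kappa s^{-1/2}+r^{1/2}/m)$.

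By (3), (A1) holds for all $s$ outside an event of probability at most $C\ell(n+p)^{-3}\le1/m$.

*Step 2.* Choose $\widetilde Q\in[1,\beta]^n$ that satisfies all the inequalities (A1) in place of $Q$. On the event of Step 1 such a vector exists, and at most $2s-2$ of its errors exceed $2a_s$. Thus the $j$th largest error is at most $2a_s$ for $2s-1\le j\le4s-2$. Consequently,
$$\sum_i(\widetilde Q_i-Q_i)^2\le8\sum_ssa_s^2\le C\ell^8(n\delta_0^2+\ell r^2\kappa^2).$$
Divide by $n$. The exceptional event adds at most $\beta^2/m$ to the risk. $\square$

### A.2. Proof of Theorem 2

All the lower bounds pair the taxa, as in Paninski (2008). Let $p'=\lfloor p/2\rfloor$ and $c_0=\min(1/2,1-\alpha,\beta-1)$. For $M\in[-c_0,c_0]^{n\times p'}$ of rank at most $r-1$, put
$$\theta=1_n1_p^\top+(M,\,-M,\,0),$$
where the zero column is present only for odd $p$. Then $\theta/p\in\mathbb B(r)$, and
$$Q_i=1+\frac2p\sum_jM_{ij}^2,\qquad F_i=\frac2p\sum_jg(M_{ij}),\qquad g(x)=\sum_{h\ge1}\frac{x^{2h}}{2h(2h-1)}.\tag{A2}$$
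In particular $g(x)\ge x^2/2$, and $g'(x)\ge x$ for $0\le x<1$. If $L_M$ is the likelihood ratio against $M=0$, the Poisson generating function gives
$$E_0(L_ML_{M'})=\exp\{2\lambda\operatorname{tr}(M^\top M')\}.\tag{A3}$$
We also use $\mathrm{KL}\le\log(1+\chi^2)$ and the following form of Assouad's argument.

**Lemma A1.** *Let $T=Q$ or $T=F$. For each $\omega\in\{0,1\}^n$, take a prior on $\mathbb B(r)$ under which $T_i\le t_0$ when $\omega_i=0$ and $T_i\ge t_0+\Delta$ when $\omega_i=1$. Let $P_\omega$ be the resulting law of $W$. If $\max_\omega\mathrm{KL}(P_\omega,P_0)\le n/4$, the minimax risk is at least $\Delta^2/8$.*

*Step 1: the term $1/m$.* Take $M_{ij}=c_0(1+\omega_im^{-1/2})/2$. Since $\mathrm{KL}\{\mathrm{Pois}(a),\mathrm{Pois}(b)\}\le(a-b)^2/b$, the divergence is at most $nc_0^2/3$. By (A2), Lemma A1 applies with $\Delta=cm^{-1/2}$.

*Step 2: the term $1\wedge r/m^2$.* Divide the $p'$ columns into $k=(r-1)\wedge p'$ blocks of size at most $p/k$. For $j$ in block $h$, set $M_{ij}=a\omega_iu_{ih}$, where the $u_{ih}$ are independent uniform signs and $a^2=c_0^2(1\wedge k^{1/2}/m)$. By (A3) and $\cosh x\le e^{x^2/2}$,
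$$\log\{1+\chi^2(P_\omega,P_0)\}\le2nm^2a^4/k\le n/8.$$
Lemma A1 applies with $\Delta=ca^2$, and $k\asymp r$.

*Step 3: the remaining term.* Let $k=\min(r-1,\lfloor n^{1/2}\rfloor,\lfloor cp\rfloor)$ with $c$ small, so that $k\asymp r\wedge n^{1/2}$. Let $U$ and $V$ be $n\times k$ and $p'\times k$ matrices of independent uniform signs. The singular values of a $d\times k$ sign matrix lie within $C(k^{1/2}+t)$ of $d^{1/2}$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Together with Hoeffding's inequality, this shows that the event
$$\mathcal E=\Big\{\|U\|_{\rm op}^2\le Cn,\quad \tfrac12p'I\preceq V^\top V\preceq Cp'I,\quad \max_{i,j}(UV^\top)_{ij}^2\le Ck\ell\Big\}$$
has probability at least $0.95$. Draw $(U,V)$ conditionally on $\mathcal E$, and put
$$M=aU_\omega V^\top,\qquad U_\omega=\operatorname{diag}(\omega)U,\qquad a^2=c_1\min\{\kappa n^{-1/2},(k\ell)^{-1}\}.$$
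For small $c_1$, the entries of $M$ lie in $[-c_0,c_0]$. Rows with $\omega_i=1$ satisfy $\sum_jM_{ij}^2\ge a^2kp'/2$. We may therefore take $\Delta=ca^2k\asymp\delta_2\wedge\ell^{-1}$.

It remains to bound the divergence. Put $\tau=2\lambda a^2\le2c_1(np)^{-1/2}$. Of the matrices $U_\omega$ and $V$, let $\Phi$ be one with $d_2=n\wedge p'$ rows and let $\Psi$ be the other, with $d_1=n\vee p'$ rows. Take them from the unconditioned law, and let $\Phi',\Psi'$ be an independent draw. Let $\mathcal G$ be the event that $\|\Phi\|_{\rm op}^2$ and $\|\Phi'\|_{\rm op}^2$ are at most $Cd_2$. By (A3),
$$1+\chi^2(P_\omega,P_0)\le0.95^{-2}E\Big\{1_{\mathcal G}\exp\Big(\tau\sum_{j\le d_1}\Psi_j^\top\Phi^\top\Phi'\Psi_j'\Big)\Big\}.$$

On $\mathcal G$ we have $\tau\|\Phi^\top\Phi'\|_{\rm op}\le1/2$. Integrate over $\Psi$ by Hoeffding's lemma and over $\Psi'$ by Lemma A5. The expectation is then at most
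$$E\{1_{\mathcal G}\exp(d_1\tau^2\|\Phi^\top\Phi'\|_F^2)\}.$$
Drop the restriction on $\Phi'$, and apply Lemma A5 to each of its $k$ columns with $H=(2d_1)^{1/2}\tau\Phi^\top$. Here $\|H\|_{\rm op}^2\le Cc_1^2\le1/2$ and $\|H\|_F^2\le8c_1^2k$. Since $k^2\le n$,
$$\mathrm{KL}(P_\omega,P_0)\le0.11+8c_1^2k^2\le n/4.$$
Lemma A1 completes this step, and the largest of the three bounds gives the theorem. $\square$

### A.3. Proof of Theorem 3

The next lemma is a Poisson counterpart of Theorem 2.2 of Schramm & Wein (2022). We write $\operatorname{cum}$ for a joint cumulant.

**Lemma A2.** *Let $x$ and $\mu_e\ge0$ be finitely many bounded random variables. Given them, let $W_e\sim\mathrm{Pois}(\lambda_0+\mu_e)$ independently, where $\lambda_0>0$. Every polynomial $f(W)$ of degree at most $D$ satisfies*
$$\{E(fx)\}^2\le E(f^2)\sum_{d=0}^D\frac1{d!\,\lambda_0^d}\sum_{e_1,\ldots,e_d}\operatorname{cum}(x,\mu_{e_1},\ldots,\mu_{e_d})^2.$$

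*Proof of (a).* The term $\delta_0^2$ follows from Theorem 2. For the other term, put
$$k=r-1,\qquad b=1\vee\kappa^2\le p,\qquad \rho=\min\Big\{\frac{b^{1/2}}{2n^{1/2}},\frac1{16k}\Big\},\qquad a^2=\frac{c_0^2\delta_1}{8(D+1)^6}.$$
Draw independent labels $z_i\in\{0,\ldots,k\}$, with probability $\rho$ for each nonzero label. Let $v_1,\ldots,v_k$ be independent uniform sign vectors of length $p'$, let $v_0=0$, and set $M_i=av_{z_i}$. By (A2), either index of sample $i$ is a fixed affine function of $1\{z_i\ne0\}$ with slope at least $ca^2$. By symmetry it suffices to consider a polynomial $f$ estimating $x=1\{z_1\ne0\}$.

Fix $h\ge1$. Condition on $I=\{i:z_i\in\{0,h\}\}$ and on the counts in the rows outside $I$. Then $f$ has degree at most $D$ in the remaining counts. The variables $y_i=1\{z_i=h\}$, $i\in I$, are independent Bernoulli variables with mean $\rho'\le2\rho$, and $v_h$ remains uniform and independent of them. If $1\notin I$, then $y_1=0$. Otherwise, apply Lemma A2 to $y_1$ with $\lambda_0=\lambda/2$. Each pair $(i,j)$ gives two counts, so the sum in that lemma is at most
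$$S=\sum_{d=0}^D(4\lambda a^2)^d\sum_{(i_1,j_1),\ldots,(i_d,j_d)}\operatorname{cum}(y_1,y_{i_1}v_{hj_1},\ldots,y_{i_d}v_{hj_d})^2.$$

Regard the pairs as edges of a bipartite multigraph, with row 1 included as a vertex. Suppose it has $u$ row vertices and $w$ column vertices. By independence, the cumulant vanishes unless the graph is connected. By sign symmetry, it vanishes unless every column has even degree. Nonzero terms thus have $u-1\le d-w$ and $w\le d/2$.

In the moment formula for the cumulant, each product of moments is at most $\rho'^u$ in absolute value. The absolute coefficients sum to at most $(d+1)^{d+1}$. There are at most $n^{u-1}p^w(d+1)^{2d}$ sequences for each of at most $(d+1)^2$ pairs $(u,w)$. Moreover,
$$(n\rho'^2)^{u-1}p^w\le b^{d-w}p^w\le(bp)^{d/2}.$$
The term $d=1$ vanishes, and $\lambda(bp)^{1/2}=1/\delta_1$. Hence
$$S\le\rho'^2\Big[1+\sum_{d=2}^D\{4a^2(D+1)^6/\delta_1\}^d\Big]\le8\rho^2.$$

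Removing the conditioning by Jensen's inequality and summing over $h$ gives $E(fx)\le8^{1/2}k\rho\{E(f^2)\}^{1/2}$. Therefore
$$E(f-x)^2\ge k\rho-8k^2\rho^2\ge k\rho/2.$$
The Bayes risk for either index is at least $ca^4k\rho\ge cD^{-12}\delta_1\delta_2$, where we used $\delta_1b^{1/2}=\kappa$.

*Proof of (b).* As before, assume $\delta_0<1$ and $\delta_2=r\kappa/n^{1/2}$. Use Proposition 1 and compute $\overline Q_i$ from fresh copies. Truncate it first to $[\overline Q_i(I_p)-C\kappa,\overline Q_i(I_p)+C\kappa]$ and then to $[1,\beta]$.

When (3) holds, both intervals contain $Q_i$. The error is then at most $C\delta_1$, and truncation has not increased it. Its square is at most
$$C(\delta_1b_i+\kappa^2\|A_i\|_2^2+\delta_0^2),$$
with the middle term absent if $n>p$. Now use Proposition 1, $\sum_i\|A_i\|_2^2=r$ and $r\kappa^2/n\le\delta_2^2$. Failure of (3) contributes $O(1/m)$. $\square$

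### A.4. Proof of Theorem 4

Write $\varepsilon=rp/N$.

*Lower bound.* Theorem 2 gives the term $c/m$. Put $t=\exp(\sqrt{\log p})$ and $k=\lfloor p/(mt)\rfloor\ge p/(2mt)$. Since $N\ge rp$, we can form $r-1$ disjoint groups of $k$ samples. Let the rows of $M$ be identical within groups, independent across groups, and zero elsewhere. The column totals of a group are sufficient for its common row $(x_j)$. They are Poisson with means $\Lambda(1\pm x_j)$, where $\Lambda=k\lambda\le1/t$.

Let $J$ be the least even integer with $J\ge4\sqrt{\log p}$, and let $B\sim\mathrm{Bin}(J,1/2)$. Let $\pi_0$ and $\pi_1$ be the laws of $c_0B/J$ given that $B$ is even and odd, respectively. For each group, choose one of these laws with equal probability and draw the $x_j$ independently from it.

Integration against $\pi_0-\pi_1$ is $2^{1-J}$ times a $J$th finite difference with step $c_0/J$. The moments of order less than $J$ therefore agree. Since $g^{(J)}\ge(J-2)!$ on $[0,c_0]$,
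$$\Delta:=\int g\,d(\pi_0-\pi_1)\ge2^{1-J}(c_0/J)^J(J-2)!\ge e^{-CJ}.$$
By (A3), the squared $L^2$ distance between the two mixture likelihood ratios for one pair of columns is
$$\sum_{d\ge J}\frac{(2\Lambda)^d}{d!}\Big\{\int x^d\,d(\pi_0-\pi_1)\Big\}^2\le e^2t^{-J}\le e^2p^{-4}.$$
The two laws of the whole group are thus within $2/p$ in total variation.

The means of $F_i$ under the two priors differ by at least $2\Delta/3$, and its variance under either is $O(1/p)=o(\Delta^2)$. Hence, outside an event of probability $o(1)$, an estimate with error below $\Delta/4$ is closer to the correct mean than to the other. No test succeeds with probability above $1/2+1/p$, so each grouped sample has Bayes risk at least $c\Delta^2$. The average risk is at least $c\Delta^2rk/n\ge\varepsilon\exp(-C\sqrt{\log p})$.

*Upper bound, Step 1: approximation.* Now let
$$J=\lceil\{(\eta/20)\log p\}^{1/2}\rceil,\qquad t=e^J,\qquad K=\lceil p/(mt)\rceil\le p/r.$$
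Then $x_K^2\le Ctp^{-\eta}$. On the event of Proposition 2, we have $b_i(A)\le p^{-\eta/3}$ for all but a fraction $C\varepsilon/t$ of the samples.

The entries of $A\theta$ need not be bounded, so we approximate $f(x)=x\log x$ by a bounded function. Let $P$ be its Taylor polynomial of degree $J$ at $\beta$. Its error on $[\alpha/2,\beta]$ is at most $Ce^{-cJ}$, and its absolute monomial coefficients sum to at most $C^J$. Put
$$h(x)=P\{t\sin(x/t)\}=\sum_{|k|\le J}\gamma_ke^{\mathrm ikx/t}.$$
Since $|t\sin(x/t)-x|\le C/t^2$ on $[\alpha,\beta]$, we have $|h-f|\le Ce^{-cJ}$ there. Also $\sum_k|\gamma_k|\le(Ct)^J\le p^{\eta/10}$, so $|h'|\le p^{\eta/10}$ on the whole line. Whenever $b_i(A)\le p^{-\eta/3}$, it follows that
$$\Big|\frac1p\sum_jh\{(A\theta)_{ij}\}-F_i\Big|\le Ce^{-cJ}+p^{-\eta/15}.\tag{A4}$$

*Step 2: a coarse estimator.* Use fresh counts. For $|\omega|\le J/t$, the variable $\prod_l(1+\mathrm i\omega A_{il}/\lambda)^{W_{lj}}$ has mean $\exp\{\mathrm i\omega(A\theta)_{ij}\}$. Its second absolute moment is
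$$\exp\Big(\omega^2\lambda^{-1}\sum_lA_{il}^2\theta_{lj}\Big)\le\exp(\beta J^2/t)\le2.$$
Combine these variables with the coefficients $\gamma_k$, average over the independent columns, and take the real part. This gives an unbiased estimator $\overline F_i$ of the average in (A4), with variance at most $2p^{\eta/5-1}$. Its deviation exceeds $p^{-\eta/15}$ with probability at most $2p^{\eta/3-1}\le1/m$. Thus, for some $\delta=Ce^{-cJ}$,
$$\frac1n\sum_i\operatorname{pr}(|\overline F_i-F_i|>\delta)\le C(\varepsilon/t+1/m).\tag{A5}$$

*Step 3: refinement.* Let $\widehat\theta$ be a best rank-$r$ approximation of a fourth copy $Z$, with entries truncated to $[\alpha,\beta]$. Put $d_i=\|\widehat\theta_i-\theta_i\|^2$. Since $\|\widehat\theta-\theta\|_F^2\le8r\|Z-\theta\|_{\rm op}^2$, Lemma A6 gives $n^{-1}\sum_iEd_i\le C\ell^4\varepsilon$. With a fifth copy $Z'$, set
$$\check F_i=\frac1p\sum_j\{f(\widehat\theta_{ij})+f'(\widehat\theta_{ij})(Z'_{ij}-\widehat\theta_{ij})\}.$$
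Taylor's theorem gives $|\check F_i-F_i|\le|\zeta_i|+Cd_i$, where $\zeta_i=\langle f'(\widehat\theta_i),Z_i'-\theta_i\rangle$ and $E\zeta_i^2\le C/m$.

Truncate $\check F_i$ to $[\overline F_i-\delta,\overline F_i+\delta]$ and then to $[0,\log\beta]$. When $|\overline F_i-F_i|\le\delta$, the final error is at most $\min(|\zeta_i|+Cd_i,2\delta)$, whose square is at most $2\zeta_i^2+C\delta d_i$. By (A5), the risk is at most
$$C(1/m+\delta\ell^4\varepsilon+\varepsilon/t)\le C/m+\varepsilon\exp(-c\sqrt{\log p}).\qquad\square$$

### A.5. Proof of Proposition 1

Transpose all matrices if $n\le p$. Write $\Xi=Z-\theta$, $\Xi'=Z'-\theta$, $S=\theta^\top\theta$ and $\widehat S=(Z^\top Z'+Z'^\top Z)/2$. Let $O$ have $r$ orthonormal columns whose span contains the columns of $\theta$. For every Euclidean unit vector $v$,
$$|v^\top(\widehat S-S)v|\le\tfrac12v^\top Sv+\Delta,\qquad \Delta=\|O^\top\Xi\|_{\rm op}^2+\|O^\top\Xi'\|_{\rm op}^2+\|\Xi^\top\Xi'\|_{\rm op}.$$
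Since $S$ has rank at most $r$, at most $r$ eigenvalues of $\widehat S$ exceed $\Delta$. Hence $v^\top Sv\le4\Delta$ for every unit $v$ orthogonal to the top $r$ eigenvectors. The residual matrix has rank at most $r$, so its squared Frobenius norm, $p\sum_ib_i$, is at most $4r\Delta$. Lemma A6 completes the proof. $\square$

### A.6. Proof of Proposition 2

Put $s=rK\le p$. For $w\in\mathbb R^n$, define
$$q(w)=\Big\|\sum_iw_i\theta_i\Big\|^2,\qquad \Gamma(w)=\kappa s^{1/2}\|w\|_2^2+\kappa^2s\|w\|_\infty^2.$$
Call $w$ *sparse* if it has at most $3s$ nonzero coordinates.

**Lemma A3.** *From two copies one can construct a subspace $\mathcal U\subseteq\mathbb R^n$ of dimension at most $r$ such that, with probability at least $1-(n+p)^{-3}$, every sparse $w\perp\mathcal U$ satisfies $q(w)\le C\ell^3\Gamma(w)$.*

We also need a volumetric spanner (Hazan & Karnin, 2016; Bhaskara, Mahabadi & Vakilian, 2023).

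**Lemma A4.** *Every finite family in $\mathbb R^r$ has a subfamily of at most $2r$ vectors that represents each member with a coefficient vector of Euclidean norm at most one.*

*Step 1: construction.* Let $u_1,\ldots,u_n$ be the rows of an $n\times r$ matrix whose columns span $\mathcal U$. Apply Lemma A4 $K$ times, removing the selected vectors each time. Let $T$ be the set of removed indices, so that $|T|\le2s$.

For $i\notin T$, let $A_i$ be the average of the $K$ coefficient vectors representing $u_i$. Their supports are disjoint subsets of $T$. Hence
$$\|A_i\|_2^2\le1/K,\qquad\|A_i\|_\infty\le1/K,\qquad e_i-A_i\perp\mathcal U.$$
Set $A_i=0$ for $i\in T$.

*Step 2: the residuals.* Work on the event of Lemma A3, and put $R_i=\theta_i-(A\theta)_i$. Suppose that a set $S$ of $s$ indices outside $T$ has $\|R_i\|^2\ge a>0$ for all $i\in S$. The Gram matrix $G$ of the vectors $R_i/\|R_i\|$, $i\in S$, has trace $s$ and rank at most $r$. Draw
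$$\zeta\sim N(0,\Sigma),\qquad\Sigma=KG(G+KI)^{-1},\qquad w=\sum_{i\in S}\frac{a^{1/2}\zeta_i}{\|R_i\|}(e_i-A_i).$$
The vector $w$ is sparse and orthogonal to $\mathcal U$. Let $\gamma_h$ be the nonzero eigenvalues of $G$. Taking expectations over $\zeta$ and using the Cauchy–Schwarz inequality,
$$Eq(w)=aK\sum_h\frac{\gamma_h^2}{\gamma_h+K}\ge\frac{aKs^2}{s+rK}=\frac{aKs}2.$$

On the other hand, $\Sigma\preceq G$ and $\Sigma\preceq KI$. Therefore $E\|w\|_2^2\le s+K\sum_{i\in S}\|A_i\|_2^2\le2s$. The coordinates of $w$ have variance at most one on $S$ and at most $s/K=r$ on $T$, so $E\|w\|_\infty^2\le Cr\ell$. Lemma A3 now gives
$$aKs\le C\ell^3(\kappa s^{3/2}+\kappa^2sr\ell),$$
and hence $a\le C\ell^4(x_K+x_K^2)$. Fewer than $s$ indices outside $T$ can thus have $b_i(A)$ above this bound. $\square$

### A.7. Proof of Proposition 3

Take a $1/p$-net $\mathcal P$, in spectral norm, of the orthogonal projections of rank at most $k$. Covering orthonormal frames gives $\log|\mathcal P|\le Ckp\ell$. For fixed $P\in\mathcal P$, (2) shows that
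$$\big|\overline Q_i(P)-\|P\theta_i\|^2\big|\le\tfrac12\|P\theta_i\|^2+C_1k^{1/2}/m$$
fails with probability at most $(n+p)^{-4}$, independently over $i$. The probability of at least $u$ failures is at most $(n+p)^{-3u}$. Take $u=\lceil Ckp\rceil$. With the required probability, every $P\in\mathcal P$ then has at most $u$ failures.

Choose a projection $\Pi$ of rank at most $r$ with this property: whenever $P\in\mathcal P$ and $\|P\Pi\|_{\rm op}\le1/p$, at most $u$ indices have $\overline Q_i(P)>(C_1+2\beta)k^{1/2}/m$. The projection onto the true row space qualifies, because it forces $\|P\theta_i\|^2\le\beta/p^2\le\beta/m$. By passing to the nearest net point, every projection $P$ of rank at most $k$ with $P\Pi=0$ satisfies
$$\#\{i:\|P\theta_i\|^2>Ck^{1/2}/m\}\le2u.\tag{A6}$$

The residuals $R_i=(I-\Pi)\theta_i$ span a space of dimension $d\le r$. If $d\le k$, apply (A6) to the projection onto that space. Otherwise, let $P$ project onto a uniformly random $k$-dimensional subspace of it. For $R_i\ne0$, the ratio $\|P\theta_i\|^2/\|R_i\|^2$ has mean $k/d$ and second moment $k(k+2)/\{d(d+2)\}\le3(k/d)^2$. By the Paley–Zygmund inequality, it is at least $k/(2d)$ with probability at least $1/12$. Averaging (A6) over $P$ shows that at most $24u$ indices have $\|R_i\|^2>2Cr/(mk^{1/2})$. $\square$

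### A.8. Proofs of Lemmas A1–A4

*Proof of Lemma A1.* Draw $\omega$ uniformly. Truncating $(\widehat T_i-t_0)/\Delta$ to $[0,1]$ gives $\widehat\omega_i$ with $|\widehat T_i-T_i|\ge\Delta|\widehat\omega_i-\omega_i|$. By Pinsker's inequality,
$$E(\widehat\omega_i-\omega_i)^2\ge E\operatorname{var}(\omega_i\mid W)\ge\tfrac14-\tfrac12I(\omega_i;W).$$
The bits are independent, so $\sum_iI(\omega_i;W)\le I(\omega;W)\le n/4$. Average over $i$. $\square$

*Proof of Lemma A2.* Write $W=Y+S$, where the $Y_e\sim\mathrm{Pois}(\lambda_0)$ are independent of everything else and $S_e$ is conditionally $\mathrm{Pois}(\mu_e)$. Define Charlier polynomials, indexed by multi-indices $\gamma$, by
$$\sum_\gamma C_\gamma(y)t^\gamma/\gamma!=\prod_e(1+t_e)^{y_e}e^{-\lambda_0t_e}.$$
The generating function shows that the $C_\gamma(Y)$ are orthogonal with $EC_\gamma(Y)^2=\gamma!\lambda_0^{|\gamma|}$. It also gives
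$$E\{C_\gamma(W)\mid Y,\mu,x\}=\sum_{\nu\le\gamma}\binom\gamma\nu\mu^{\gamma-\nu}C_\nu(Y).$$
If $f=\sum_\gamma f_\gamma C_\gamma$, then $E(f\mid Y)=\sum_\nu g_\nu C_\nu(Y)$ with $g_\nu=\sum_{\gamma\ge\nu}f_\gamma\binom\gamma\nu E\mu^{\gamma-\nu}$. Jensen's inequality yields $Ef^2\ge\sum_\nu g_\nu^2\nu!\lambda_0^{|\nu|}$.

Let $k_\nu$ be the joint cumulant of $x$ and $\nu_e$ repetitions of each $\mu_e$. The moment–cumulant identity $E(x\mu^\gamma)=\sum_{\nu\le\gamma}\binom\gamma\nu k_\nu E\mu^{\gamma-\nu}$ gives
$$E(fx)=\sum_\gamma f_\gamma E(x\mu^\gamma)=\sum_{|\nu|\le D}k_\nu g_\nu.$$
Apply the Cauchy–Schwarz inequality, and note that each $\nu$ corresponds to $|\nu|!/\nu!$ ordered sequences. $\square$

*Proof of Lemma A3.* Let $\mathcal N$ be the set of sparse integer vectors with $\|w\|_\infty=p^2$. Then $\log|\mathcal N|\le Cs\ell$. Fix $w\in\mathcal N$, and put
$$\sigma^2=\beta\|w\|_2^2/\lambda,\qquad v=\|w\|_2^2/\lambda+\ell\|w\|_\infty^2/\lambda^2.$$

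*Step 1: truncation.* Consider the $O(\log p)$ nonempty sets $I_h=\{i:2^h\le|w_i|<2^{h+1}\}$. Let $y_{hj}=\sum_{i\in I_h}w_iZ_{ij}$, and truncate it to $[-T_h,T_h]$, where $T_h=C_12^h(|I_h|+\ell/\lambda)$. For large $C_1$ we have $|Ey_{hj}|\le T_h/2$. Bernstein's inequality for weighted Poisson sums gives
$$\operatorname{pr}(|y_{hj}-Ey_{hj}|>t)\le2\exp\{-c\lambda t^2/(2^hT_h)\},\qquad0\le t\le2T_h,$$
with $c$ independent of $C_1$. Truncation therefore occurs with probability at most $p^{-20}$. The truncated variable, once centred, is sub-Gaussian with variance proxy $C2^hT_h/\lambda$.

Let $Y_j$ be the sum of the truncated variables over $h$, and put $\xi_j=Y_j-EY_j$. The levels are independent, so $\xi_j$ is sub-Gaussian with variance proxy $Cv$. Truncation does not increase variance, so $E\xi_j^2\le\sigma^2$. By the Cauchy–Schwarz inequality, $|EY_j-\sum_iw_i\theta_{ij}|\le\sigma p^{-9}$. Thus $\bar q=\|EY\|^2$ satisfies
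$$|\bar q-q(w)|\le q(w)/8+9\sigma^2p^{-18}.\tag{A7}$$

*Step 2: concentration.* Split $E|\xi_j|^k$ at $\xi_j^2=Cv\ell$, and use $v\le2\ell p\sigma^2$. For $k\ge3$,
$$E|\xi_j|^k\le\sigma^2(Cv\ell)^{(k-2)/2}+(Cvk)^{k/2}(n+p)^{-3}\le\sigma^2(C'v\ell k)^{(k-2)/2}.$$
Form $Y'$ and $\xi'$ from the second copy. Then $E|\xi_j\xi_j'|^k\le\frac12k!\sigma^4(Cv\ell)^{k-2}$ for $k\ge2$.

Put $\widehat q(w)=\langle Y,Y'\rangle=\bar q+\langle EY,\xi+\xi'\rangle+\langle\xi,\xi'\rangle$. Apply the sub-Gaussian tail bound to the middle term and Bernstein's inequality to the last. With probability at least $1-4e^{-B}$,
$$|\widehat q(w)-\bar q|\le C\{(\bar qvB/p)^{1/2}+\sigma^2(B/p)^{1/2}+v\ell B/p\}.$$
Take $B=Cs\ell$. Since $s/m\le\kappa s^{1/2}$, the right side is at most $\bar q/4+C\ell^3\Gamma(w)$. By (A7) and a union bound, with probability at least $1-(n+p)^{-3}$,
$$|\widehat q(w)-q(w)|\le q(w)/2+C_2\ell^3\Gamma(w)\quad\text{for all }w\in\mathcal N.\tag{A8}$$

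*Step 3: selection.* For sparse $w$ with $\|w\|_\infty=p^2$, let $w^\circ\in\mathcal N$ be its rounding towards zero. Then $q(w-w^\circ)\le9\beta^2p^2$ and $p^3\le\Gamma(w^\circ)\le\Gamma(w)$.

Choose $\mathcal U$ of dimension at most $r$ such that $\widehat q(w^\circ)\le2C_2\ell^3\Gamma(w^\circ)$ for every such $w\perp\mathcal U$. Under (A8), the column space of $\theta$ qualifies. For any qualifying space, (A8) gives $q(w^\circ)\le6C_2\ell^3\Gamma(w)$, and hence $q(w)\le C\ell^3\Gamma(w)$. Homogeneity removes the normalization of $w$. $\square$

*Proof of Lemma A4.* Work in the span of the family $(u_i)$, of dimension $d\le r$. The claim is trivial if $d=0$ or there are at most $2d$ vectors. Otherwise, choose $T$ of size $2d$ to maximize the determinant of $\Sigma_T=\sum_{l\in T}u_lu_l^\top$. For $i\notin T$, put $T'=T\cup\{i\}$. By the Cauchy–Binet formula,
$$(d+1)\det\Sigma_{T'}=\sum_{l\in T'}\det\Sigma_{T'\setminus\{l\}}\le(2d+1)\det\Sigma_T.$$
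Since $\det\Sigma_{T'}=(1+u_i^\top\Sigma_T^{-1}u_i)\det\Sigma_T$, we obtain $u_i^\top\Sigma_T^{-1}u_i\le1$. This quantity is the squared norm of the coefficient vector $(u_l^\top\Sigma_T^{-1}u_i)_{l\in T}$, which represents $u_i$. $\square$

### A.9. Concentration inequalities

**Lemma A5.** *If $\psi$ has independent centred coordinates in $[-1,1]$ and $\|H\|_{\rm op}^2\le1/2$, then $E\exp(\|H\psi\|_2^2/2)\le\exp(\|H\|_F^2)$.*

*Proof.* For an independent standard Gaussian vector $\zeta$, the left side equals $E\exp(\zeta^\top H\psi)$. By Hoeffding's lemma, this is at most $E\exp(\|H^\top\zeta\|_2^2/2)=\det(I-HH^\top)^{-1/2}$. Finally, $-\frac12\log(1-x)\le x$ on $[0,1/2]$. $\square$

**Lemma A6.** *Let $1\le m\le p$. Let $\Xi,\Xi'$ be independent versions of $Z-\theta$, transposed if necessary to have size $d_1\times d_2$ with $d_1\ge d_2$. For a fixed $d_1\times r$ matrix $O$ with orthonormal columns,*
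$$E\|\Xi\|_{\rm op}^2\le C\ell^4\Big(\frac{d_1}\lambda+\frac1{\lambda^2}\Big),\qquad E\|O^\top\Xi\|_{\rm op}^2+E\|\Xi^\top\Xi'\|_{\rm op}\le C\ell^4\Big\{\frac{(np)^{1/2}}\lambda+\frac1{\lambda^2}\Big\}.$$

*Proof.* Let $S=\sum_hS_h$ be a sum of independent centred matrices with dimensions at most $n+p$. Theorem I of Tropp (2016) gives
$$E\|S\|_{\rm op}^2\le C\ell v+C\ell^2E\max_h\|S_h\|_{\rm op}^2,\qquad v=\|ESS^\top\|_{\rm op}\vee\|ES^\top S\|_{\rm op}.$$
Since $\lambda\le1$, Poisson tail bounds give
$$E\max_{i,j}W_{ij}^2\le C\ell^2,\qquad E\max_i\Big(\sum_jW_{ij}\Big)^2\le C(\lambda d_2+\ell)^2.$$

Decompose $\Xi$ and $O^\top\Xi$ according to the entries of $\Xi$. The values of $v$ are at most $\beta d_1/\lambda$ and $\beta d_2/\lambda$, respectively. In both cases the expected maximum is at most $C\ell^2/\lambda^2$.

Decompose $\Xi^\top\Xi'=\sum_i\Xi_i\Xi_i'^\top$ according to rows. Here $v\le\beta^2np/\lambda^2$, and by independence the expected maximum is at most $(E\max_i\|\Xi_i\|_2^2)^2$. Finally,
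$$\|\Xi_i\|_2^2\le\lambda^{-2}\Big(\max_jW_{ij}\Big)\sum_jW_{ij}+\beta^2d_2,$$
so $E\max_i\|\Xi_i\|_2^2\le C\ell(d_2/\lambda+\ell/\lambda^2)$. Substituting these bounds and using $d_2\le(np)^{1/2}$ proves the lemma. $\square$
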